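\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CN}{\mathcal{CN}}
\DeclareMathOperator{\tr}{tr}

\title{Sounding Delay-Doppler Channels of Any Shape up to Bello's Limit: Determinant Inequalities and Nested Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vehicle-to-vehicle (V2V) channel has a few specular paths and many diffuse ones, so its number of delay-Doppler taps can be comparable to the pilot length $N$. Bello's criterion suggests that up to $N$ taps can be measured, however they are arranged. For general supports, however, the known guarantees in noise stop at about $N/\log N$ taps. This paper gives guarantees for $aN$ taps, for every $a<1$, with constants that depend neither on $N$ nor on the support. For prime $N$, a random combination of chirps, drawn without knowledge of the channel, yields a Gram matrix whose eigenvalues have geometric mean at least $(1-a)^4/150$. For every $N$ and $a\le 1/2$, a white Gaussian pilot yields $1/(2e)$, and this bound extends to off-grid paths with pulse shape leakage. In particular, white noise extracts as much information about the channel as ideal orthogonal sounding at an SNR that is $7.4$~dB lower, for every power profile on at most $N/2$ taps and at every SNR. Finally, element-wise and then group-wise thresholding, followed by one linear solve, is shown to estimate sparse/diffuse channels of unknown support. Its asymptotic error vanishes with the noise whenever $a<1$, and no estimator achieves this when $a>1$.
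\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{eliable} V2V communication depends on estimating a channel that spreads the signal in both delay and Doppler. Starting from the geometry-based model of \cite{karedal}, Beygi, Mitra and Str\"om \cite{beygi} showed that roadside scatterers fill a U-shaped region of the delay-Doppler plane, while specular paths may appear anywhere. They sounded the channel with a Gaussian pilot and estimated it by nesting element-wise and group-wise thresholding. The purpose was to exploit this structure without knowing the scattering function, which a Wiener filter requires. Their evidence for the accuracy of the estimate is numerical, with about $420$ scatterers and $N=1024$ received samples. This leaves a basic question. When the number of taps is a constant fraction of $N$, and geometry dictates their arrangement, does a single pilot determine the channel in the presence of noise?

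The classical answer, due to Kailath \cite{kailath} and Bello \cite{bello}, is that a channel can be measured if its delay-Doppler support has area less than one. Pfander and Walnut \cite{pw} proved this for compact supports, and Heckel and B\"olcskei \cite{hb} treated unknown supports. These results rest on the full spark theorem: any $N$ time-frequency shifts of a generic vector in $\C^N$ are linearly independent. It was proved by Lawrence, Pfander and Walnut \cite{lpw} for prime $N$ and by Malikiosis \cite{mal} for all $N$. The theorem states only that certain determinants are nonzero, so the resulting noise constants depend, without control, on the support or on the grid that covers it. Recent explicit constructions \cite{li} do not bound these submatrices from below, and recent estimator analyses such as \cite{yang} assume full column rank.

Compressed channel sensing \cite{bajwa} gives uniform constants, but for far fewer taps. Pfander and Rauhut \cite{pr} showed that any fixed set of $O(N/\log N)$ shifts of a random pilot is well conditioned. At $N=1024$, their condition admits at most $27$ taps. Krahmer, Mendelson and Rauhut \cite{kmr} proved the restricted isometry property for $s$ taps when $N\gtrsim s\log^2 s\log^2 N$. In both cases the fraction $s/N$ tends to zero.

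Herein, we give uniform bounds at every fixed fraction $s/N<1$. We control the determinant of the Gram matrix. This is weaker than controlling its smallest eigenvalue, but it determines the mutual information up to a constant loss in SNR and suffices to locate the threshold for estimation. Our contributions are the following.
\begin{enumerate}
\item For prime $N$, we prove a quantitative full spark theorem: the Gram determinant of any $s\le aN$ shifts of a random chirp comb is at least $c(a)^s$ in geometric mean. The proof uses Malikiosis's consecutive index monomial \cite{mal}. The new step is to read this monomial, in a random chirp basis, as a hash table built by linear probing.
\item For every $N$, we bound the negative moments of the Gram determinant under the Gaussian pilot of \cite{beygi}, over an optimal range of integer exponents. The proof compares a Gaussian integral with a Monge--Amp\`ere mass, and it allows for leakage.
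\item We deduce that, below these thresholds, neither the shape of the support nor the power profile can cost more than a constant factor in SNR, as measured by mutual information.
\item We give a non-iterative nested estimator that reaches Bello's limit without knowing the scattering function.
\end{enumerate}

Section II states the determinant inequalities. Section III gives the system model, and Section IV derives the consequences for mutual information and Wiener filtering. Section V treats leakage, Section VI presents the estimator, and Section VII concludes. The theorems are proved in the Appendices.

\emph{Notation}: We write $\Z_N$ for the integers modulo $N$ and $\omega=e^{2\pi\mathrm{i}/N}$. The conjugate transpose of $X$ is $X^H$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Logarithms are natural, and $(u)_+=\max\{u,0\}$.

\section{Gram Determinants of Time-Frequency Shifts: Main Results}
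\subsection{Pilots}
For a Doppler index $k$ and a delay index $m$, let $\lambda=(k,m)\in\Z_N^2$ and define
\[
(U_\lambda g)[n]=\omega^{kn}g[n-m],\qquad n\in\Z_N .
\]
These matrices are unitary, and $\tr(U_\lambda^HU_{\lambda'})=N\delta_{\lambda\lambda'}$. For $\Lambda\subset\Z_N^2$, let $A_\Lambda(g)$ have columns $U_\lambda g$, $\lambda\in\Lambda$, and put
\[
G_\Lambda(g)=A_\Lambda(g)^HA_\Lambda(g).
\]
We omit the subscript when $\Lambda=\Z_N^2$. If $\|g\|=1$, Hadamard's inequality gives $\det G_\Lambda(g)\le1$, with equality exactly when the shifts are orthogonal.

\begin{defn}
The \emph{white pilot} is $w\sim\CN(0,I/N)$. For an odd prime $N$, the \emph{chirp comb} is
\begin{equation}\label{comb}
c=\sum_{t=0}^{N-1}\sqrt{v_t}\,\xi_t\,e_t,\qquad e_t[n]=N^{-1/2}\omega^{\alpha n^2+\beta tn}.
\end{equation}
Here $\alpha\in\Z_N$, $\beta\in\Z_N\setminus\{0\}$ and the unit complex numbers $\xi_t$ are uniform, mutually independent, and independent of $w$. The weights are $v_t=1/((t+1)(t+2))$ for $t<N-1$, and $v_{N-1}=1/N$.
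\end{defn}
The vectors $e_t$ form an orthonormal basis and $\sum_tv_t=1$, so $\|c\|=1$.

\subsection{Chirp Combs up to Bello's Limit}
\begin{thm}\label{T1}
Let $N$ be an odd prime, and let $\Lambda\subset\Z_N^2$ be any set with $|\Lambda|=s=aN$, where $0<a<1$. For every $g_0\in\C^N$ and $b>0$,
\begin{equation}\label{main1}
\E\log\det G_\Lambda\big(g_0+\sqrt b\,c\big)\ \ge\ s\log\frac{b\,(1-a)^4}{150}.
\end{equation}
\end{thm}
The proof is in Appendix A. For $g_0=0$ and $b=1$, the bound is within a constant factor per tap of Hadamard's upper bound. For $a>1$ the determinant vanishes for every pilot, so the threshold cannot be raised. Since $g_0$ is arbitrary, the comb may be superimposed on any known signal.

\subsection{White Pilots up to One Half}
The next theorem applies to general families of matrices, which we need for leakage.
\begin{thm}\label{T2}
Let $U_1,\dots,U_s\in\C^{N\times N'}$ satisfy $\|U_i\|\le1$. Suppose that the matrix $\Gamma[i,j]=\tr(U_i^HU_j)/N$ satisfies $\Gamma\succeq\mu I$ with $\mu>0$. Let $w\sim\CN(0,I_{N'}/N)$, and let $G$ be the Gram matrix of $U_1w,\dots,U_sw$. For every integer $\ell\ge1$ with $(\ell+1)s\le\mu N$,
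\begin{equation}\label{main2}
\E\left(\frac{\det\Gamma}{\det G}\right)^{\ell}\le\frac1{(\ell s)!}\left(\frac{(\ell+1)\,s\,r}{\mu N}\right)^{\ell s},\qquad r=\min\{N',\ell N\}.
\end{equation}
In particular, for every $N$ and every $\Lambda\subset\Z_N^2$ with $|\Lambda|=s\le N/(\ell+1)$,
\begin{equation}\label{white}
\E\,[\det G_\Lambda(w)]^{-\ell}\le\big(e(1+1/\ell)\big)^{\ell s}.
\end{equation}
\end{thm}
The proof is in Appendix B. Taking $\ell=1$ and applying Jensen's inequality gives $\E\log\det G_\Lambda(w)\ge-s\log(2e)$ for all $s\le N/2$.

\begin{rem}
The range of $\ell$ in \eqref{white} is optimal. Let $s$ divide $N$, and let $\Lambda$ be the subgroup of pure Doppler shifts of order $s$. The eigenvalues of $G_\Lambda(w)$ are then independent Gamma variables of shape $N/s$, so the moment is infinite for $\ell=N/s$.
\end{rem}

\begin{rem}
Orthogonality of the $U_i$ alone cannot take us beyond one half. Let $K=2^j$, and let the $K(K+1)/2$ symmetric Pauli matrices act on $g\in\C^{K\times(K-1)}$ by left multiplication. They span all complex symmetric matrices. Every $g$ satisfies $u^Tg=0$ for some $u\ne0$, so $uu^Tg=0$ and $\det G\equiv0$, although $s/N\to1/2$. These matrices are time-frequency shifts on $\Z_2^j\times\Z_{K-1}$; see \cite{mal2} for other dependencies on non-cyclic groups. Theorem \ref{T1} must therefore use the arithmetic of $\Z_N$.
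\end{rem}

\section{Communication System Model}
We use the discrete delay-Doppler model of \cite{beygi}, with $N$ received samples, $N$ Doppler bins and a cyclic prefix. The pilot $g$ is known to the receiver, which observes
\begin{equation}\label{model}
y=\sum_\lambda x[\lambda]\,U_\lambda g+z=A(g)x+z,\qquad z\sim\CN\big(0,I/(N\rho)\big).
\end{equation}
The spreading function $x$, the pilot and the noise are independent, and $\rho$ is the SNR for a channel of unit energy. With sampling period $T_s$, one tap occupies a cell of area $T_s\cdot1/(NT_s)=1/N$. A support of $aN$ taps therefore has area $a$, and Bello's limit is $a=1$.

We consider two settings, each with a \emph{loss factor} $L$:
\begin{itemize}
\item[(W)] $N$ is arbitrary, $a\le1/2$, $g=w$, and $L=2e$. We put $b=0$.
\item[(C)] $N$ is an odd prime, $a<1$, $g=\sqrt{1-b}\,w+\sqrt b\,c$ with $0<b\le1$, and $L=150/(b(1-a)^4)$.
\end{itemize}
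In both settings $\E\|g\|^2=1$, and Theorems \ref{T1} and \ref{T2} give
\begin{equation}\label{loss}
\E\log\det G_S(g)\ge-|S|\log L\qquad\text{for every }S\subset\Z_N^2\text{ with }|S|\le aN .
\end{equation}

\section{The Cost of the Channel's Shape}
In this section the taps are independent, with $x[\lambda]\sim\CN(0,p_\lambda)$ and $\sum_\lambda p_\lambda\le1$. Thus $p$ is the scattering function. Put $q_\lambda=N\rho p_\lambda$ and $q^S=\prod_{\lambda\in S}q_\lambda$. The mutual information between $x$ and $y$, given the pilot, is
\begin{equation}\label{MI}
\mathcal I=\E\log\det\big(I+A(g)\,\mathrm{diag}(q)A(g)^H\big)=\E\log\sum_{S}q^S\det G_S(g).
\end{equation}

\begin{coro}\label{C1}
In setting (W) or (C), let $p$ be supported on at most $aN$ taps. Then, at every SNR,
\[
\sum_\lambda\log(1+q_\lambda/L)\ \le\ \mathcal I\ \le\ \sum_\lambda\log(1+q_\lambda).
\]
The upper bound holds for every pilot with $\E\|g\|^2\le1$.
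\end{coro}
\begin{proof}
The upper bound follows from the inequalities of Hadamard and Jensen. The last logarithm in \eqref{MI} is a convex function of the variables $\log\det G_S$. Jensen's inequality and \eqref{loss} therefore give $\mathcal I\ge\log\sum_Sq^SL^{-|S|}$, which is the lower bound.
\end{proof}
The upper bound is what we would obtain if the taps did not interfere at all. For $a\le1/2$, even a pilot tailored to the road geometry thus gains at most $10\log_{10}(2e)<7.4$~dB over white noise. A slightly weaker statement holds with no restriction on the support.

\begin{coro}
Let $N$ be an odd prime, let $g=c$, and let $p$ be arbitrary. Let $\mathcal I^*$ be the largest mutual information when $A(g)$ may be replaced by any $N\times N^2$ matrix with unit-norm columns. With $T=2+\log(1+2\rho)$,
\[
\mathcal I\ge\mathcal I^*-N(7+4\log T)-T .
\]
\end{coro}
\begin{proof}
Let $E_j=\sum_{|S|\le j}q^S$ and $s=N-\lceil N/T\rceil$. By \eqref{MI} and Hadamard's inequality, $\mathcal I^*\le\log E_N$. Since $\sum_\lambda q_\lambda\le N\rho$ and $s+1\ge N/2$, for $j\ge s$ we have
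\[
E_{j+1}\le\big(1+N\rho/(j+1)\big)E_j\le(1+2\rho)E_j .
\]
Hence $\log E_N\le\log E_s+N+T$. As in Corollary \ref{C1}, Theorem \ref{T1} gives $\mathcal I\ge\log E_s-N\log(150T^4)$.
\end{proof}

The determinant also limits the number of small eigenvalues.
\begin{coro}\label{C3}
In setting (W) or (C), let $|\Lambda|\le aN$ and $0<\delta<1$. Then
\[
\E\tr\big[\delta\,(G_\Lambda(g)+\delta I)^{-1}\big]\le|\Lambda|\,\frac{\log(2L)}{\log(1/\delta)} .
\]
\end{coro}
\begin{proof}
For $\sigma>0$, the function $\log(\sigma+\delta)$ is convex in $\log\delta$. Therefore
\[
\frac{\delta}{\sigma+\delta}\log\frac1\delta\le\log(\sigma+1)-\log(\sigma+\delta)\le\log(\sigma+1)-\log\sigma .
\]
Sum over the eigenvalues of $G_\Lambda$, and use \eqref{loss} and $\E\log\det(I+G_\Lambda)\le|\Lambda|\log2$.
\end{proof}
For a flat profile of unit power and $\rho>1$, the choice $\delta=|\Lambda|/(N\rho)$ shows that the Wiener filter has mean square error at most $\log(2L)/\log\rho$, for every support.

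\section{Observation Model and Leakage Effect}
Physical paths do not lie on the grid, and the pilot in \cite{beygi} consists of $N'=N+M-1$ independent Gaussian symbols, where $M$ is the number of delay taps. Theorem \ref{T2} covers this model. In \cite{beygi}, a path with real delay $\tau_i$ and Doppler shift $\nu_i$ acts by
\[
(U_iw)[n]=\sum_{m=0}^{M-1}e^{2\pi\mathrm{i}\nu_i((n-m)T_s+\tau_i)}\,\psi(mT_s-\tau_i)\,w[n-m],\qquad0\le n<N,
\]
where $\psi$ is the combined transmit and receive pulse. Scale $\psi$ so that each filter $m\mapsto\psi(mT_s-\tau_i)$ has frequency response bounded by one. Then $\|U_i\|\le1$.

The matrix $\Gamma=\E G$ describes the overlap between paths caused by leakage. If $\Gamma\succeq\mu I$ and $2s\le\mu N$, then \eqref{main2} gives
\[
\E\log\det G\ge\log\det\Gamma-s\log(2e/\mu).
\]
The corresponding bound holds for every subset of the paths. For independent Gaussian path gains, with $Q=\mathrm{diag}(q)$, the argument of Corollary \ref{C1} and the concavity of $\log\det$ yield
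\[
\log\det\Big(I+\frac{\mu}{2e}\,Q\Gamma\Big)\le\mathcal I\le\log\det(I+Q\Gamma).
\]
For distinct on-grid paths and a Nyquist pulse, $\Gamma=I$ and the loss is again at most $7.4$~dB.

\section{Channel Estimation}
We return to \eqref{model} and no longer assume that the scattering function is known. The constants $a$, $b<1$, $\kappa\ge1$, $\gamma\in(0,1/2)$ and $\rho>1$ are fixed as $N\to\infty$.

\medskip\noindent\textbf{Assumption I:} The channel is $x=x_s+x_d$, where:
\begin{enumerate}[i.]
\item The specular part $x_s$ is deterministic, has $\|x_s\|\le1$, and has at most $\sqrt N$ nonzero entries, at arbitrary unknown positions.
\item The receiver knows a family of disjoint groups $B\subset\Z_N^2$, of any shapes, with $N^{1/2+\gamma}\le|B|\le N$.
\item The diffuse part $x_d$ has independent $\CN(0,p_\lambda)$ entries. The profile $p$ is unknown, satisfies $p_\lambda\le\kappa/N$ and $\sum_\lambda p_\lambda\le1$, and vanishes outside an unknown union $\Lambda$ of groups with $|\Lambda|\le aN$.
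\end{enumerate}

For instance, the groups may be runs of taps with a common Doppler index, as in \cite{beygi}, and they may cover the whole plane. The estimator is given in Table \ref{alg}. It takes the order of its two thresholding steps from \cite{beygi}. Both steps correlate with the white part of the pilot only, which keeps the sidelobes of the chirps from being mistaken for paths.

\begin{table}[h]
\centering\normalsize
\caption{Nested estimator}\label{alg}
\begin{tabular}{|l|}
\hline
\textbf{Input:} $y$, $g$, $w$, $b$, $\rho$, $\gamma$ and the groups.\\
\textbf{1) Element-wise step:} Compute $u=(1-b)^{-1/2}A(w)^Hy$.\\
\qquad Set $\hat x_s[\lambda]=u[\lambda]$ if $|u[\lambda]|>N^{-1/2+\gamma/8}$, and $\hat x_s[\lambda]=0$ otherwise.\\
\qquad Set $y'=y-A(g)\hat x_s$.\\
\textbf{2) Group-wise step:} Let $\hat\Lambda$ be the union of the groups $B$ with\\
\qquad $(N/|B|)\,\|A_B(w)^Hy'\|^2-\|y'\|^2>N^{-\gamma/4}$.\\
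\textbf{3) Linear step:} With $\delta=\rho^{-1/2}$, set\\
\qquad $\hat x_d=(G_{\hat\Lambda}(g)+\delta I)^{-1}A_{\hat\Lambda}(g)^Hy'$ on $\hat\Lambda$, and $\hat x_d=0$ elsewhere.\\
\textbf{Output:} $\hat x=\hat x_s+\hat x_d$.\\
\hline
\end{tabular}
\end{table}

\begin{thm}\label{T3}
In setting (W), or in setting (C) with $b<1$, every sequence of channels that satisfies Assumption I obeys
\[
\limsup_{N\to\infty}\ \E\min\{1,\|\hat x-x\|^2\}\ \le\ \frac{4\kappa\log(2L)}{\log\rho}+\frac1{2\sqrt\rho}.
\]
\end{thm}
The proof is in Appendix C. Steps 1 and 2 take $O(N^2\log N)$ operations with the FFT. With probability tending to one $|\hat\Lambda|<N$, and Step 3 then takes $O(N^3)$.

\begin{rem}
The bound tends to zero as $\rho\to\infty$ for every $a<1$. Suppose instead that $|\Lambda|=aN$ with $a>1$, and that $p_\lambda=1/|\Lambda|$ on $\Lambda$. For any pilot, the component of $x_d$ in the null space of $A_\Lambda(g)$ is Gaussian, has dimension at least $(a-1)N$, and is independent of $y$. Every estimator then has squared error at least $1-1/a-o(1)$ with probability tending to one, even if $\Lambda$ is known and there is no noise. Thus not knowing the support does not move the threshold.
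\end{rem}

\section{Conclusions}
For prime block lengths, one random pilot design sounds every delay-Doppler support of area below one, with a loss in SNR that depends on the area alone. For every block length, white noise does so up to area one half. A nested estimator reaches the same thresholds without knowing the scattering function.

Three questions remain open here. First, our inequalities control the geometric mean of the eigenvalues and give an error of order $1/\log\rho$; we have not proved the rate $1/\rho$. Second, we do not know whether white noise alone suffices on $\Z_N$ for $1/2<a<1$, or whether an analogue of Theorem \ref{T1} holds for composite $N$. Third, Theorem \ref{T3} is asymptotic and assumes on-grid taps and large groups, and we have not extended it beyond these assumptions.

\appendices
\section{Proof of Theorem \ref{T1}}
We begin with three lemmas. The first is a standard property of the Mahler measure \cite{mahler}.

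\begin{lem}\label{L1}
Let $F$ be a polynomial in $\xi_0,\dots,\xi_{N-1}$. Give each variable $\xi_t$ a real weight $\chi_t$, and let the weight of a monomial be the sum of the weights of its factors. Suppose that exactly one monomial of $F$ has minimum weight, and let $V$ be its coefficient. For independent uniform phases $\xi_t$, we have $\E\log|F(\xi)|\ge\log|V|$.
\end{lem}
\begin{proof}
Let $\chi$ be the minimum weight. The function
\[
u\mapsto\E\log|F(e^{u\chi_0}\xi_0,\dots,e^{u\chi_{N-1}}\xi_{N-1})|-\chi\operatorname{Re}u
\]
is subharmonic on $\C$ and depends only on $\operatorname{Re}u$. It is therefore convex on $\mathbb R$. It tends to the finite limit $\log|V|$ as $u\to-\infty$, so it is nondecreasing. Evaluate it at $u=0$.
\end{proof}

Let $h:\Lambda\to\Z_N$ be any map, where $|\Lambda|=s<N$. We call the elements of $\Z_N$ \emph{cells} and the sets $h^{-1}(n)$ \emph{fibers}. Put
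\[
l_n=|h^{-1}(n)|,\qquad C_j(n)=\sum_{i=0}^{j-1}l_{n-i},\qquad Q_n=\max_{j\ge0}\,\big(C_j(n)-j\big).
\]
An \emph{assignment} is an injection $\phi:\Lambda\to\Z_N$. The \emph{displacement} $t(\lambda)\in\{0,\dots,N-1\}$ is the residue of $\phi(\lambda)-h(\lambda)$, and the \emph{cost} of $\phi$ is $\sum_\lambda t(\lambda)^2$. Part (i) of the next lemma is the rectangular form of Malikiosis's uniqueness argument \cite[Theorem 4.3]{mal}.

\begin{lem}\label{L2}
(i) The assignment of minimum cost is unique up to permutations within fibers, and the displacements within each fiber are consecutive integers.

(ii) For this assignment and every integer $\theta\ge1$,
\[
\#\{\lambda:t(\lambda)\ge\theta\}=\#\{n:Q_n\ge\theta\}.
\]
\end{lem}
\begin{proof}
Fix a minimizer, and call $h(\lambda),h(\lambda)+1,\dots,h(\lambda)+t(\lambda)$ the path of $\lambda$. Every cell on this path is occupied, since otherwise $\lambda$ could move there at lower cost.

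Let $Q'_n$ be the number of paths that pass from $n$ to $n+1$. Exactly $Q'_{n-1}+l_n$ paths contain $n$. The cell $n$ is occupied if and only if this number is positive, and then exactly one path ends there. This gives Lindley's queueing recursion
\begin{equation}\label{lindley}
Q'_n=(Q'_{n-1}+l_n-1)_+ .
\end{equation}
After $J$ iterations, $Q'_n$ is the larger of $\max_{0\le j<J}(C_j(n)-j)$ and $Q'_{n-J}+C_J(n)-J$. The latter tends to $-\infty$ because $s<N$. Hence $Q'_n=Q_n$, and all minimizers occupy the same cells.

Some cell is empty and lies on no path. Cut the cycle there, and order the remaining cells linearly. If $h(\lambda)<h(\lambda')$ and $\phi(\lambda)>\phi(\lambda')$, exchanging the two images lowers the cost by
\[
2\big(h(\lambda')-h(\lambda)\big)\big(\phi(\lambda)-\phi(\lambda')\big)>0 .
\]
So the fibers fill the occupied cells in order, which proves uniqueness. The $Q_{n-1}$ paths that enter $n$ end in the first $Q_{n-1}$ cells from $n$ onward, and the fiber of $n$ takes the next $l_n$ cells. Its displacements are $Q_{n-1},\dots,Q_{n-1}+l_n-1$. This proves (i).

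By \eqref{lindley}, the number of these displacements that are at least $\theta$ is
\[
(Q_{n-1}+l_n-\theta)_+-(Q_{n-1}-\theta)_+=(Q_n+1-\theta)_+-(Q_{n-1}-\theta)_+ .
\]
Summing over $n\in\Z_N$ proves (ii).
\end{proof}

This assignment is an ordered hash table built by linear probing. The relevant hash function comes from the chirp basis. By \eqref{comb}, for $\lambda=(k,m)$,
\begin{equation}\label{shift}
U_\lambda e_t=\omega^{\alpha m^2-\beta tm}\,e_{t+h(\lambda)},\qquad h(\lambda)=\beta^{-1}(k-2\alpha m).
\end{equation}
We use only the distribution of pairwise differences of $h$. Pairwise independence does not keep the mean displacement of linear probing bounded \cite{ppr}. The next lemma shows that it does bound the mean logarithm, which is all we need.

\begin{lem}\label{L3}
Let $h$ be as in \eqref{shift}, and put $\eta=1-a$. For every integer $\theta\ge1$,
\[
\E\,\#\{n:Q_n\ge\theta\}\le\frac{3s}{\eta^2\theta}.
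\]
\end{lem}
\begin{proof}
Let $\lambda\ne\lambda'$. If their delays differ, $h(\lambda)-h(\lambda')$ is uniform on $\Z_N$. Otherwise it is uniform on $\Z_N\setminus\{0\}$. For $j\le N$, the expected number of cyclic intervals of length $j$ that contain both hash values is accordingly $j^2/N$ or $(j^2-j)/(N-1)$. Both are at most $j^2/N$.

Put $D_j(n)=C_j(n)-aj$. Since $\sum_nC_j(n)=sj$,
\begin{equation}\label{var}
\E\sum_nD_j(n)^2\le sj+s(s-1)\frac{j^2}N-\frac{s^2j^2}N\le sj .
\end{equation}
The bound $sj$ holds for all $j\ge0$, because $D_{j+N}=D_j$.

Suppose that $Q_n\ge\theta$. Then $D_j(n)\ge R:=\theta+\eta j$ for some $j\ge1$. As $C_j(n)$ is nondecreasing in $j$, we have $D_{j+i}(n)\ge R-ai$ for all $i\ge0$. Comparing a decreasing sum with an integral gives
\[
\sum_{j'\ge1}\frac{D_{j'}(n)^2}{(\theta+\eta j')^3}
\ge\sum_{i\ge0}\frac{(R-ai)_+^2}{(R+\eta i)^3}
\ge\int_0^{1/a}\frac{(1-au)^2}{(1+\eta u)^3}\,du
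\ge\int_0^{1/a}\frac{(1-au)^2}{(1+\eta u)^4}\,du=\frac13 .
\]
The last equality follows by substituting $(1-au)/(1+\eta u)$ and using $a+\eta=1$. Summing over $n$ and applying \eqref{var},
\[
\E\,\#\{n:Q_n\ge\theta\}\le3s\sum_{j\ge1}\frac{j}{(\theta+\eta j)^3}\le\frac{3s}\eta\sum_{j\ge1}\frac1{(\theta+\eta j)^2}\le\frac{3s}{\eta^2\theta}.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{T1}:}
Condition on $\alpha$ and $\beta$, and take the minimum-cost assignment for the map $h$ in \eqref{shift}. Let $\mathcal R$ be its set of occupied cells and $t(\lambda)$ its displacements. Write
\[
g=g_0+\sqrt b\,c=\sum_t\zeta_te_t,\qquad \zeta_t=e_t^Hg_0+\sqrt{bv_t}\,\xi_t .
\]
Let $F$ be the determinant of the $s\times s$ matrix $(e_n^HU_\lambda g)_{n\in\mathcal R,\lambda\in\Lambda}$. By the Cauchy--Binet formula, $\det G_\Lambda(g)\ge|F|^2$. By \eqref{shift}, the $(n,\lambda)$ entry is $\zeta_t\,\omega^{\alpha m^2-\beta tm}$ with $t=n-h(\lambda)$.

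Expand $F$ over the bijections $\Lambda\to\mathcal R$, and give $\zeta_t$ the weight $t^2$. The weight of each term is the cost of its assignment. By Lemma \ref{L2}(i), the terms of minimum weight differ only by permutations within fibers, and all of them carry the monomial $\prod_\lambda\zeta_{t(\lambda)}$. Its coefficient is thus, up to sign, a product of one determinant per fiber. The displacements in a fiber are consecutive, so each factor is a Vandermonde determinant in the nodes $\omega^{-\beta m}$, up to a phase. The coefficient therefore has modulus
\[
V=\prod_{\{\lambda,\lambda'\}:\ \lambda\neq\lambda',\ h(\lambda)=h(\lambda')}\big|1-\omega^{\beta(m-m')}\big| .
\]
Two points of one fiber that have the same delay are equal. Hence $m\ne m'$ in every factor, and $V>0$.

Now regard $F$ as a polynomial in $\xi$. Its part of degree $s$ is obtained by setting $\zeta_t=\sqrt{bv_t}\,\xi_t$. Give $\xi_t$ the weight $t^2-sN^2$. Every monomial of degree less than $s$ is then heavier than every monomial of degree $s$, so $\prod_\lambda\xi_{t(\lambda)}$ is the unique lightest one. Lemma \ref{L1} gives
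\begin{equation}\label{cond}
\E_\xi\log\det G_\Lambda(g)\ge s\log b+\sum_\lambda\log v_{t(\lambda)}+2\log V .
\end{equation}

It remains to average over $\alpha$ and $\beta$. The partition into fibers depends on $\alpha$ only. Given $\alpha$, each $\beta(m-m')$ is uniform on $\Z_N\setminus\{0\}$. Since $\prod_{d=1}^{N-1}|1-\omega^d|=N$, it follows that $\E\log V\ge0$.

Let $Y$ be the displacement of a uniformly chosen element of $\Lambda$, and put $K=3/\eta^2$. Lemmas \ref{L2}(ii) and \ref{L3} give $\Pr(Y\ge u)\le K/u$ for all real $u>0$. Thus $Y+3/2$ is stochastically dominated by $(K+3/2)/W$, where $W$ is uniform on $(0,1)$. Since $v_t\ge(t+3/2)^{-2}$,
\[
-\frac1s\,\E\sum_\lambda\log v_{t(\lambda)}\le2\log(K+3/2)+2\le\log\frac{(9e/2)^2}{\eta^4}<\log\frac{150}{\eta^4}.
\]
Together with \eqref{cond}, this proves \eqref{main1}.\hfill$\square$

\section{Proof of Theorem \ref{T2}}
We use the following case of the comparison theorem for total Monge--Amp\`ere mass \cite{taylor}, \cite[Section 5.6]{klimek}. If $u$ is smooth and plurisubharmonic on $\C^d$, and $u(x)\le r\log(1+\|x\|^2)$, then
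\begin{equation}\label{MA}
\frac1{\pi^d}\int_{\C^d}\det\Big(\frac{\partial^2u}{\partial x_i\,\partial\bar x_j}\Big)\,dx\le\frac{r^d}{d!}.
\end{equation}
The right side is the value of the integral for $r\log(1+\|x\|^2)$ itself.

\begin{lem}\label{L4}
Let $X_1,\dots,X_d$ be matrices of a common size that are orthonormal in the Frobenius inner product. Suppose that
\[
\sum_iX_iX_i^H\preceq\theta_1I,\qquad\sum_iX_i^HX_i\preceq\theta_2I,\qquad\theta:=\theta_1+\theta_2\le1 .
\]
Suppose also that $H_x=\sum_ix_iX_i$ has rank at most $r$ for all $x$. Then
\[
\frac1{\pi^d}\int_{\C^d}\frac{dx}{\det(I+H_x^HH_x)}\le\frac{(\theta r)^d}{d!}.
\]
\end{lem}
\begin{proof}
Put $P_1=I+H_xH_x^H$, $P_2=I+H_x^HH_x$ and $u(x)=\log\det P_1=\log\det P_2$. As $\|H_x\|\le\|x\|$, we have $u(x)\le r\log(1+\|x\|^2)$.

Differentiate twice and use $I-H_xP_2^{-1}H_x^H=P_1^{-1}$. This shows that the complex Hessian of $u$ is the Hermitian form $\tr(X^HP_1^{-1}XP_2^{-1})$ on $\mathcal V=\mathrm{span}\{X_i\}$. In other words, it is the compression to $\mathcal V$ of the positive operator $\mathcal T:X\mapsto P_1^{-1}XP_2^{-1}$. In particular, $u$ is plurisubharmonic. Left and right multiplications commute, so
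\[
(\log\mathcal T)X=-(\log P_1)X-X\log P_2 .
\]

The two sums in the hypothesis do not depend on the choice of orthonormal basis of $\mathcal V$. At a given $x$, we may therefore assume that the $X_i$ diagonalize the compression. Jensen's inequality for the spectral measures of $\mathcal T$ then gives
\begin{align*}
\log\det\Big(\frac{\partial^2u}{\partial x_i\,\partial\bar x_j}\Big)
&=\sum_i\log\tr(X_i^H\,\mathcal TX_i)\ \ge\ \sum_i\tr\big(X_i^H(\log\mathcal T)X_i\big)\\
&=-\tr\Big(\log P_1\sum_iX_iX_i^H\Big)-\tr\Big(\log P_2\sum_iX_i^HX_i\Big)\ \ge\ -\theta u(x).
\end{align*}
The last step uses $\log P_1\succeq0$ and $\log P_2\succeq0$. By \eqref{MA}, $\pi^{-d}\int e^{-\theta u}\,dx\le r^d/d!$.

Finally, $1+\theta\sigma\ge(1+\sigma)^\theta$ for $\sigma\ge0$, since $\theta\le1$. Hence $u(\sqrt\theta\,x)\ge\theta u(x)$, and a change of variables gives $\int e^{-u}\,dx\le\theta^d\int e^{-\theta u}\,dx$.
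\end{proof}

\noindent\textbf{Proof of Theorem \ref{T2}:}
The matrices $Y_i=N^{-1/2}\sum_j\Gamma^{-1/2}[j,i]\,U_j$ are orthonormal. For every vector $f$,
\[
\sum_i\|Y_if\|^2\le\frac1{\mu N}\sum_j\|U_jf\|^2\le\frac{s}{\mu N}\|f\|^2,
\]
and the same bound holds for the adjoints. The vector $\zeta=\sqrt N\,w$ is standard Gaussian, and the Gram matrix of the vectors $Y_i\zeta$ is $\tilde G=\Gamma^{-1/2}G\Gamma^{-1/2}$.

Let $d=\ell s$. Form $d$ matrices of size $\ell N\times N'$ by placing one $Y_i$ in one of $\ell$ vertically stacked blocks, with zeros elsewhere. They satisfy the hypotheses of Lemma \ref{L4} with $\theta_1=s/(\mu N)$, $\theta_2=\ell s/(\mu N)$ and $r=\min\{N',\ell N\}$.

For $x=(x^{(1)},\dots,x^{(\ell)})\in(\C^s)^\ell$, we have $\|H_x\zeta\|^2=\sum_j(x^{(j)})^H\tilde Gx^{(j)}$. We evaluate the Gaussian integral first in $x$ and then, by Tonelli's theorem, in $\zeta$:
\[
\E(\det\tilde G)^{-\ell}=\frac1{\pi^d}\,\E\int_{\C^d}e^{-\|H_x\zeta\|^2}dx=\frac1{\pi^d}\int_{\C^d}\frac{dx}{\det(I+H_x^HH_x)} .
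\]
Lemma \ref{L4} now gives \eqref{main2}. For \eqref{white}, take $\Gamma=I$, $\mu=1$ and $r=N$, and use $d!\ge(d/e)^d$.\hfill$\square$

\section{Proof of Theorem \ref{T3}}
\emph{Preliminaries.} Let $S$ be the support of $x_s$. In setting (C), fix $\lambda\ne0$. If $h(\lambda)=d\ne0$, then \eqref{shift} gives $\E_\xi|c^HU_\lambda c|^2=\sum_tv_tv_{t+d}$, and these numbers sum over $d$ to at most one. If $h(\lambda)=0$, we use $|c^HU_\lambda c|\le1$. Each value of $h(\lambda)$ has probability at most $1/(N-1)$, so $\E|c^HU_\lambda c|^2\le3/N$. By Markov's inequality, with probability at least $1-6/\log N$,
\begin{equation}\label{good}
\|G_S(c)-I\|_F^2\le\log N,\qquad\|G_\Lambda(c)-I\|_F^2\le N\log N .
\end{equation}
In Steps 1--3 we condition on such a $c$. In setting (W), all terms containing $c$ are absent.

Write $X\prec\theta$ if $(\E|X|^j)^{1/j}=O(N^\epsilon\theta)$ for every $j\ge1$ and $\epsilon>0$, uniformly in $c$ and in the tap or group considered. This relation respects sums and products. By Markov's inequality and a union bound, it implies that with probability $1-o(1)$ we have $|X|\le N^\epsilon\theta$ for all taps and groups simultaneously. We use two standard facts.
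\begin{enumerate}[(a)]
\item If $F$ is a polynomial of bounded degree in independent standard Gaussian variables, hypercontractivity \cite{janson} gives $F\prec(\E|F|^2)^{1/2}$. Combined with the Gaussian Poincar\'e inequality, it gives $F-\E F\prec(\E\|\nabla F\|^2)^{1/2}$.
\item A centered Gaussian matrix $X$ with at most $N$ rows and columns satisfies $\|X\|\prec\|\E XX^H\|^{1/2}+\|\E X^HX\|^{1/2}$ \cite{tropp}.
\end{enumerate}
By (b), if $f$ is a centered Gaussian vector with covariance at most $(\theta^2/N)I$, and $|B|\le N$, then $\|A_B(f)\|\prec\theta$. Put $H_d=\sum_\lambda x_d[\lambda]U_\lambda$. Using (b) and \eqref{good}, we obtain
\begin{equation}\label{norms}
\|A_B(w)\|\prec1,\qquad\|A_S(g)\|\prec1,\qquad\|A_\Lambda(g)\|\prec N^{1/4},\qquad\|H_d\|\prec1 .
\end{equation}

\emph{Step 1: specular taps.} With $H=\sum_\lambda x[\lambda]U_\lambda$,
\[
u[\lambda]=w^HU_\lambda^HHw+(1-b)^{-1/2}\,w^HU_\lambda^H(\sqrt b\,Hc+z).
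\]
Given $x$ and $z$, the first term has mean $x[\lambda]$ and variance $\|x\|^2/N$. The second has mean zero and variance $\|\sqrt b\,Hc+z\|^2/((1-b)N)$. Moreover, $\E\|Hc\|^2\le\|A_S(c)\|^2+1$ and $\E|x_d[\lambda]|^2\le\kappa/N$. By (a), $u[\lambda]-x_s[\lambda]\prec N^{-1/2}$.

Hence, with probability $1-o(1)$, the vector $\hat x_s$ is supported in $S$ and each of its entries is in error by at most $2N^{-1/2+\gamma/8}$. Writing $r=A(g)(x_s-\hat x_s)$, for every fixed $\epsilon>0$ we have, with probability $1-o(1)$,
\begin{equation}\label{spec}
\|\hat x_s-x_s\|\le2N^{-1/4+\gamma/8},\qquad\|r\|\le N^{-1/4+\gamma/8+\epsilon}.
\end{equation}

\emph{Step 2: groups.} We have $y'=y_0+r$, where $y_0=H_dg+z$. Put $f_B=A_B(w)^Hy_0$, $p(B)=\sum_{\lambda\in B}p_\lambda$ and $P=\sum_\lambda p_\lambda+1/\rho$. Since $\E|(U_\lambda w)^HU_{\lambda'}g|^2=(1-b)\delta_{\lambda\lambda'}+1/N$,
\[
\E\|f_B\|^2=(1-b)\,p(B)+\frac{|B|}NP,\qquad\E\|y_0\|^2=P .
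\]
Applying (a) to each entry gives $\|f_B\|\prec(|B|/N)^{1/2}$ and $\|y_0\|\prec1$.

Differentiate with respect to the standardized Gaussian coordinates of $w$, $x_d$ and $z$. The Jacobian of $y_0$ has norm
\[
O\big(N^{-1/2}(\|H_d\|+\|A_\Lambda(g)\|+1)\big)\prec N^{-1/4}.
\]
Next, $df_B=A_B(w)^Hdy_0+A_B(dw)^Hy_0$. The last term has norm at most $\|A_{-B}(y_0)\|\,\|dw\|$, because $U_\lambda^H$ equals $U_{-\lambda}$ up to a phase. Given $w$, the vector $y_0$ is Gaussian with covariance at most $(\kappa\|A_\Lambda(g)\|^2+1)I/N$, so $\|A_{-B}(y_0)\|\prec N^{1/4}$. By \eqref{norms}, the Jacobian of $f_B$ also has norm $\prec N^{-1/4}$. Fact (a) now gives
\[
\frac N{|B|}\big(\|f_B\|^2-\E\|f_B\|^2\big)\prec\frac{N^{1/4}}{|B|^{1/2}}\le N^{-\gamma/2},\qquad\|y_0\|^2-P\prec N^{-1/4}.
\]

By \eqref{norms} and \eqref{spec}, replacing $y_0$ with $y'$ changes $(N/|B|)^{1/2}\|f_B\|$ and $\|y_0\|$ by at most $N^{-3\gamma/8+2\epsilon}$. Take $\epsilon$ small. With probability $1-o(1)$, uniformly over the groups,
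\[
\frac N{|B|}\|A_B(w)^Hy'\|^2-\|y'\|^2=(1-b)\frac{N\,p(B)}{|B|}+o(N^{-\gamma/4}).
\]
On this event $\hat\Lambda\subset\Lambda$, and every missed group belongs to the deterministic family
\[
\mathcal W=\big\{B\subset\Lambda:\ (1-b)N\,p(B)/|B|\le2N^{-\gamma/4}\big\}.
\]
The total power of these groups is $O(N^{-\gamma/4})$.

\emph{Step 3: missed groups.} Let $x_B$ and $x_{\rm miss}$ be the restrictions of $x_d$ to $B$ and to $\Lambda\setminus\hat\Lambda$. On the event of Step 2, we have $\|x_{\rm miss}\|^2\le\sum_{B\in\mathcal W}\|x_B\|^2$ and
\[
\|A(g)x_{\rm miss}\|^2\le\sum_{B\in\mathcal W}\|A(g)x_B\|^2+\sum_{B\ne B'\in\mathcal W}|x_B^HG(g)x_{B'}| .
\]
The two single sums have mean $O(N^{-\gamma/4})$. Each off-diagonal entry of $G_\Lambda(g)-bG_\Lambda(c)$ has second moment $O(1/N)$. By \eqref{good}, the off-diagonal part of $G_\Lambda(g)$ thus has expected squared Frobenius norm $O(N\log N)$. Since $|\mathcal W|\le N^{1/2-\gamma}$, the Cauchy--Schwarz inequality bounds the mean of the double sum by
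\[
N^{1/2-\gamma}\cdot\frac\kappa N\cdot O\big(\sqrt{N\log N}\big)=o(1).
\]
So $\|x_{\rm miss}\|$ and $\|A(g)x_{\rm miss}\|$ tend to zero in probability.

\emph{Step 4: the linear solve.} We now remove the conditioning on $c$. Let $x'$ be the restriction of $x_d$ to $\hat\Lambda$, and omit the argument $g$. Then
\[
\hat x_d-x'=-\delta(G_{\hat\Lambda}+\delta I)^{-1}x'+(G_{\hat\Lambda}+\delta I)^{-1}A_{\hat\Lambda}^H\,(z+r+Ax_{\rm miss}).
\]
The matrix in the second term has norm at most $1/(2\sqrt\delta)$. In the first term, $\hat\Lambda$ depends on $x_d$. A variational formula removes this dependence whenever $\hat\Lambda\subset\Lambda$:
\begin{align*}
\|\delta(G_{\hat\Lambda}+\delta I)^{-1}x'\|^2&\le\delta\,x'^H(G_{\hat\Lambda}+\delta I)^{-1}x'
=\min_f\big\{\|x'-A_{\hat\Lambda}^Hf\|^2+\delta\|f\|^2\big\}\\
&\le\min_f\big\{\|x_d-A_\Lambda^Hf\|^2+\delta\|f\|^2\big\}
=\delta\,x_d^H(G_\Lambda+\delta I)^{-1}x_d=:Z .
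\end{align*}
Combining the four steps,
\[
\|\hat x-x\|\le\sqrt Z+\frac{\|z\|}{2\sqrt\delta}+\Delta_N,
\]
where $\Delta_N\to0$ in probability. The vector $x_d$ is independent of $g$, and $p_\lambda\le\kappa/N$. Corollary \ref{C3} with $\delta=\rho^{-1/2}$ therefore gives $\E Z\le2\kappa\log(2L)/\log\rho$. Also $\E\|z\|^2=1/\rho$. The function $\min\{1,u^2\}$ is bounded and Lipschitz, so
\[
\limsup_{N\to\infty}\E\min\{1,\|\hat x-x\|^2\}\le\limsup_{N\to\infty}\Big(2\,\E Z+\frac{\E\|z\|^2}{2\delta}\Big)\le\frac{4\kappa\log(2L)}{\log\rho}+\frac1{2\sqrt\rho}.
\]
This completes the proof.\hfill$\square$

\end{document}
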